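\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\PTA}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Good}{\mathcal{O}}
\newcommand{\lpriv}{\ell_{\mathit{priv}}}

\title{Simpler proofs for expiring opacity\\ in (parametric) timed automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running time of a system may reveal that it recently entered a private state.
Andr\'e, Lefaucheux and Marinho formalized the absence of such leaks as weak and full
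expiring execution-time opacity, and proved decidability results for timed automata and
undecidability results for parametric ones. We give simpler proofs of both.
For timed automata, we measure time backwards from the end of a run, and use no result
other than the region construction. We show that both notions can be decided in
coNEXPTIME. We also show that, when the constants of the automaton are integers, the
expiration dates ensuring either notion form a computable, possibly empty, interval with
integer or infinite endpoints. For lower/upper-bound parametric timed automata, a six-edge
gadget reduces ordinary parametric reachability to the existence of an opaque valuation.
This gives undecidability with three clocks and three parameters, over rational as well as
integer valuations.
\end{abstract}

\section{Introduction}

An attacker who can only time a computation may still learn something about what it did.
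We consider this threat for systems modeled by timed automata (TAs)~\cite{AD94}. The
attacker knows the automaton, sees the duration of one run, and wants to know whether a
private location was entered during the last $\Delta$ time units of that run.

\paragraph{Context and related works}
Opacity of TAs is undecidable when the attacker observes timestamped
actions~\cite{Cassez09}. It becomes decidable when only the execution time is
observed~\cite{ALMS22}. Secrets that expire were considered, over a bounded horizon,
in~\cite{AEYM21}.

Andr\'e, Lefaucheux and Marinho~\cite{ALM23} combined these two ideas. Their main result
for TAs is that one can decide weak and full opacity for a given real or infinite
expiration date $\Delta$, decide whether a suitable $\Delta$ exists, and, in the weak case,
compute all suitable $\Delta$ \cite[Theorems~2--5, Corollary~1]{ALM23}. The proof compares
two unary automata, using results on durations from~\cite{BDR08}. It then treats weak
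computation and full emptiness separately, and passes from integer to real $\Delta$ by a
case analysis of the durations along region paths. Computation in the full case is left
open, there and in the survey~\cite{ALLMS23}.

For parametric timed automata (PTAs)~\cite{AHV93}, they show that the existence of an
opaque valuation is undecidable with four clocks and two parameters. For the
lower/upper-bound subclass (L/U-PTAs)~\cite{HRSV02}, they use four clocks and four
parameters \cite[Theorems~6 and~7]{ALM23}. Both reductions start from a lemma on
reachability in a prescribed time~\cite{ALMS22}, which needs rational valuations. Integer
valuations are studied for one-clock PTAs, without expiration, in~\cite{AAL24}.

The complexity of the decision problem is stated as NEXPTIME in~\cite{ALM23}.
D\'epernet and Lefaucheux~\cite{DL26} point out that a negation was missed, so that the
bound obtained is coNEXPTIME. They also prove coNEXPTIME-hardness, already for
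$\Delta=\infty$. We prove this corrected upper bound.

Another route to decidability would be to define the opaque expiration dates in mixed
real-integer arithmetic, using the definability of the reachability relation of a
TA~\cite{CJ99,FQSW20}. This moves the work into that theorem and into a decision procedure
for the logic. We need neither.

\paragraph{Contribution}
Our proof for TAs has two steps.
\begin{enumerate}
\item We deform the time \emph{remaining} until the end of a run. Durations and expiration
dates are then moved by the same map (Lemma~\ref{lem:retime}). This one identity replaces
both the results on durations and the case analysis for real $\Delta$.
\item We cut a run $\Delta$ time units before its end. Each of the two parts is described
by iterating a map on a finite set, and neither map depends on $\Delta$
(Lemma~\ref{lem:cut}). The pigeonhole principle then solves the decision, emptiness and
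computation problems.
\end{enumerate}
The argument is the same for weak and full opacity, so it also solves the full computation
problem. For PTAs, we reduce directly from ordinary parametric reachability. One
construction gives both undecidability theorems. It saves a clock, saves a parameter for
L/U-PTAs, and also covers integer valuations, a case left open in~\cite{ALM23}.

The tools are known. Invariance of TAs under order-preserving deformations of fractional
parts appears in~\cite{FHL10,BL12,CLP20}, and similar distortions are used for opacity
in~\cite{ADL24}; here we apply it to remaining times. Counting time units with an extra
clock follows~\cite{BDR08,ALM23}, and monotonicity in $\Delta$ is already used
in~\cite{ALM23}. Guessing a length and checking it by matrix powering is the classical
method for unary automata~\cite{SM73}. Splitting a parameter into a lower and an upper
copy comes from~\cite{JLR15}, and excluding unwanted valuations by making them leak comes
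from~\cite{ALMS22,ALM23}.

\paragraph{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:problems} fix the model and the problems.
Section~\ref{sec:TA} treats TAs, Section~\ref{sec:PTA} treats PTAs, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Parametric timed automata}

Clocks take non-negative real values. A \emph{constraint} is a finite conjunction of
comparisons $x\bowtie\sum_i\alpha_ip_i+c$, where $x$ is a clock, the $p_i$ are parameters,
$\alpha_i,c\in\Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

\begin{definition}[PTA]
A PTA has finitely many locations, clocks, parameters and edges. Each location carries a
constraint, its \emph{invariant}. Each edge has a source, a target, a constraint called its
\emph{guard}, and a set of clocks to reset. There is an initial location $\ell_0$, a private
location $\lpriv$ and a final location $\ell_f\ne\lpriv$.
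\end{definition}

Action labels play no role and are omitted. A \emph{valuation} $v$ gives each parameter a
non-negative rational value, and $v(\PTA)$ is the result of substituting these values in
the PTA $\PTA$.

\subsection{Timed automata}

A TA is a PTA without parameters. Its constants are integers, written in binary. The
semantics below, and the definition of opacity, apply equally to $v(\PTA)$, which becomes a
TA after a change of time unit.

A \emph{state} is a location together with clock values satisfying its invariant. The
initial state is $\ell_0$ with all clocks at $0$. A \emph{delay} adds the same $d\ge0$ to
all clocks, and the invariant must hold throughout. Since constraints are convex, it
suffices to check it at both ends. An edge may be taken, in zero time, if its guard holds
and the invariant of its target holds once its clocks are reset to $0$.

By a \emph{run} we always mean an alternating sequence of delays and edges that starts in
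the initial state and stops on first reaching $\ell_f$. Its \emph{duration} is the sum of
its delays. We assume that there is a clock $x$, that $\ell_0\notin\{\lpriv,\ell_f\}$, and
that the invariant of $\ell_0$ is trivial. This can be arranged by adding a new initial
location, joined to the old one by an edge with guard $x=0$.

For each clock $x$, fix $c_x\in\N$ at least as large as every constant compared with $x$.
Two states are \emph{equivalent}, written $s\approx s'$, if they have the same location,
satisfy the same comparisons $x\bowtie c$ with $c\in\{0,\dots,c_x\}$, and order in the same
way the fractional parts of the clocks $x$ whose value is at most $c_x$. The classes are
called \emph{regions}.

\begin{fact}[Region construction~\cite{AD94}]\label{fact:regions}
Let $s\approx s'$. If an edge (resp.\ a delay) leads from $s$ to $u$, then the same edge
(resp.\ some delay) leads from $s'$ to a state $u'\approx u$. The resulting graph on
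regions has at most exponential size and can be built in exponential time.
\end{fact}

\section{Expiring execution-time opacity problems}\label{sec:problems}

An \emph{entry} is an occurrence of an edge with target $\lpriv$, self-loops included. Let
$\Delta\in[0,\infty]$. A run is \emph{$\Delta$-secret} if it has an entry at most $\Delta$
time units before its end. Let $S_\Delta$ be the set of durations of $\Delta$-secret runs.
Let $N_\Delta$ be the set of durations of the other runs, which either have no entry or
have their last entry more than $\Delta$ time units before the end.

\begin{definition}[Expiring opacity~\cite{ALM23}]
A TA is \emph{weakly $\Delta$-opaque} if $S_\Delta\subseteq N_\Delta$, and \emph{fully
$\Delta$-opaque} if $S_\Delta=N_\Delta$.
\end{definition}

These notions are called weak and full $({\le}\,\Delta)$-ET-opacity in~\cite{ALM23}.
\emph{From now on, fix either notion and call it simply $\Delta$-opacity.} The set
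$\Lambda_\Delta$ of \emph{leaks} is $S_\Delta\setminus N_\Delta$ in the weak case, and the
symmetric difference of $S_\Delta$ and $N_\Delta$ in the full case. The expiration dates
for which a TA $\TA$ is opaque form the set
\[
\Good(\TA)=\{\Delta\in[0,\infty]\mid\Lambda_\Delta=\emptyset\}.
\]

\begin{center}
\fbox{\begin{minipage}{.85\linewidth}
\textbf{Decision problem.} Given $\TA$ and $\Delta$, is $\Delta\in\Good(\TA)$?\\
\textbf{Emptiness problem.} Given $\TA$, is $\Good(\TA)$ empty?\\
\textbf{Computation problem.} Given $\TA$, compute $\Good(\TA)$.
\end{minipage}}
\end{center}

A finite $\Delta$ may be any non-negative real: the algorithm only needs
$\lfloor\Delta\rfloor$ and $\lceil\Delta\rceil$, in binary.

\begin{example}
The following is an instance of the running example of~\cite{ALM23}. There is one clock
$x$, never reset. The invariant of $\ell_0$ is $x\le3$, and that of $\lpriv$ is $x\le5$.
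Unguarded edges lead from $\ell_0$ to $\ell_f$, from $\ell_0$ to $\lpriv$, and from
$\lpriv$ to $\ell_f$. Then $S_\Delta=[0,\min(\Delta+3,5)]$ and
$N_\Delta=[0,3]\cup(\Delta,5]$. Hence $\Good(\TA)$ is $[0,3]$ for weak opacity and $[2,3]$
for full opacity.
\end{example}

\section{Expiring execution-time opacity in TAs}\label{sec:TA}

\subsection{Deforming the remaining time}

A \emph{retiming} is an increasing bijection $h\colon\R\to\R$ with $h(0)=0$ and
$h(u+1)=h(u)+1$ for all $u$. We put $h(\infty)=\infty$. The inverse of a retiming is a
retiming, and every increasing bijection of $[0,1]$ extends to a retiming. For $c\in\Z$ we
have $h(u'+c)=h(u')+c$, and therefore
\begin{equation}\label{eq:diff}
u-u'\bowtie c\quad\Longleftrightarrow\quad h(u)-h(u')\bowtie c .
\end{equation}

\begin{lemma}\label{lem:retime}
For every TA, every retiming $h$ and every $\Delta\in[0,\infty]$,
\[
h(S_\Delta)=S_{h(\Delta)}\qquad\text{and}\qquad h(N_\Delta)=N_{h(\Delta)} .
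\]
Consequently $h(\Lambda_\Delta)=\Lambda_{h(\Delta)}$.
\end{lemma}

\begin{proof}
Consider a run with edges $e_1,\dots,e_m$. Let $r_0$ be its duration, and let $r_i$ be the
time remaining when $e_i$ is taken, so that $r_0\ge r_1\ge\dots\ge r_m=0$. Just before or
just after $e_i$, the value of a clock is $r_j-r_i$, where $e_j$ is its latest reset at
that point ($j=0$ if there is none). The index $j$ depends only on the sequence of edges.
So all guard and invariant checks have the form $r_j-r_i\bowtie c$ with $c\in\Z$.
By~\eqref{eq:diff}, the same edges with remaining times $h(r_0)\ge\dots\ge h(r_m)=0$ form a
run, of duration $h(r_0)$.

Since $r_i\le\Delta$ iff $h(r_i)\le h(\Delta)$, the old run is $\Delta$-secret iff the new
one is $h(\Delta)$-secret. This proves both inclusions from left to right. Applying them
to $h^{-1}$ gives the converse inclusions.
\end{proof}

Put $\widehat\Delta=(\lfloor\Delta\rfloor+\lceil\Delta\rceil)/2$ for finite $\Delta$, and
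$\widehat\infty=\infty$.

\begin{corollary}\label{cor:grid}
\textup{(a)} A TA is $\Delta$-opaque iff it is $\widehat\Delta$-opaque.

\textup{(b)} If $\Delta\in\frac12\N\cup\{\infty\}$ and $\Lambda_\Delta\ne\emptyset$, then
$\Lambda_\Delta$ meets $\frac14\N$.
\end{corollary}

\begin{proof}
(a) If $\Delta\ne\widehat\Delta$, apply a retiming that sends the fractional part of
$\Delta$ to $\frac12$.

(b) Given a leak $t\notin\frac12\N$, apply a retiming that fixes $\frac12$ and sends the
fractional part of $t$ to $\frac14$ or $\frac34$. It fixes $\Delta$, so it sends $t$ to a
leak in $\frac14\N$.
\end{proof}

\subsection{Cutting a run at the expiration date}

We now describe the runs of integer duration. A \emph{slice} is a sequence of delays and
edges, starting in any state, that lasts exactly one time unit, avoids $\ell_f$, and takes
no edge at its last instant. An \emph{ending} is a non-empty sequence of edges, taken in
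zero time, whose last state, and no other, is in $\ell_f$.

We use matrices and vectors indexed by regions, over the Boolean semiring ($1+1=1$), and
identify vectors with sets of regions. Put $U[r,r']=1$ (resp.\ $V[r,r']=1$) iff some slice
with (resp.\ without) an entry leads from a state of $r$ to a state of $r'$. Let $M=U+V$.
Let the row vector $F_0$ consist of the initial region. Let the column vector $Y_0$
(resp.\ $Z_0$) consist of the regions in which some ending with (resp.\ without) an entry
starts. Define
\begin{equation}\label{eq:iter}
F_i=F_0M^i,\qquad
\begin{pmatrix}Y_j\\Z_j\end{pmatrix}=
\begin{pmatrix}M&U\\0&V\end{pmatrix}^{j}
\begin{pmatrix}Y_0\\Z_0\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:cut}
One can compute $U,V,Y_0,Z_0$ in exponential time. For $t\in\N$, $k\in\N\cup\{\infty\}$ and
$j=\min(t,k)$,
\[
t\in S_k\iff F_{t-j}Y_j=1,\qquad\qquad t\in N_k\iff F_{t-j}Z_j=1 .
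\]
\end{lemma}

\begin{proof}
A slice or an ending that starts in $s$ can be replayed from any $s'\approx s$, with the
same edges and the same last region. To see this, add a clock $z$ that is never reset, with
$c_z=1$, and give it the value $0$ in $s$ and $s'$. The extended states are equivalent, so
Fact~\ref{fact:regions} matches the transitions one by one. Matched states agree on $z=0$,
$z<1$ and $z=1$, so the copy is again a slice or an ending. A search in this extended
region graph, with one bit recording whether an entry has occurred, computes $U,V,Y_0,Z_0$.

Replaying allows us to concatenate pieces whose regions match. By induction, $F_i$ is
therefore the set of regions reached from the initial state by $i$ slices. Likewise, since
$Y_{j+1}=MY_j+UZ_j$ and $Z_{j+1}=VZ_j$, the set $Y_j$ (resp.\ $Z_j$) consists of the
regions from which one can perform $j$ slices and an ending with at least one entry
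(resp.\ with no entry).

A run of duration $t$ is the same thing as $t$ slices from the initial state followed by an
ending: the $i$th slice holds the edges taken during $[i-1,i)$, and the ending holds those
taken at time $t$. The run is $k$-secret iff it has an entry at a time $\ge t-j$, that is,
in its last $j$ slices or in its ending. Cutting it after $t-j$ slices gives both
equivalences.
\end{proof}

\subsection{Decision, computation and emptiness}

Given a TA $\TA$, apply Lemma~\ref{lem:cut} to the TA obtained by multiplying all its
constants by $4$. The runs of the latter are those of $\TA$ with all delays multiplied by
$4$. Let $n$ be its number of regions, and let $K=4^n$.

Each of the sequences $(F_i)_i$ and $(Y_j,Z_j)_j$ is obtained by iterating a map on a set
of size at most $K$. By the pigeonhole principle, each takes all its values at indices
below $K$, and is periodic from index $K$ on.

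Call a pair $(i,j)\in\N^2$ \emph{bad} if $F_iY_j>F_iZ_j$ in the weak case, and if
$F_iY_j\ne F_iZ_j$ in the full case. Let $\Delta\in[0,\infty]$ and $k=4\widehat\Delta$. By
Corollary~\ref{cor:grid}, $\TA$ fails to be $\Delta$-opaque iff
$t/4\in\Lambda_{\widehat\Delta}$ for some $t\in\N$. By Lemma~\ref{lem:cut}, this membership
means that $(0,t)$ is bad when $t\le k$, and that $(t-k,k)$ is bad when $t\ge k$. Since
indices below $K$ give all the values, we obtain
\begin{equation}\label{eq:criterion}
\Delta\notin\Good(\TA)\iff
\begin{cases}
(0,j)\text{ is bad for some }j\le\min(k,K),\ \text{ or}\\
k<\infty\text{ and }(i,k)\text{ is bad for some }i\le K.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:decision}
For TAs and $\Delta\in[0,\infty]$, the weak and the full decision problems are in
\textup{coNEXPTIME}.
\end{theorem}

\begin{proof}
To certify $\Delta\notin\Good(\TA)$, guess the index $i$ or $j$
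in~\eqref{eq:criterion}, which has at most $2n+1$ bits. Evaluate~\eqref{eq:iter} by
repeated squaring and check that the pair is bad. Once the matrices are built, this takes
time polynomial in $n$ and in the bit length of $k$, hence exponential in the size of the
input.
\end{proof}

\begin{theorem}\label{thm:computation}
For a TA $\TA$, and for both weak and full opacity, $\Good(\TA)$ is empty or is an interval
of $[0,\infty]$ with endpoints in $\N\cup\{\infty\}$, each of which may or may not be
included. It can be computed in exponential space.
\end{theorem}

\begin{proof}
The set $D=S_\Delta\cup N_\Delta$ of all durations does not depend on $\Delta$. Weak
opacity says that $N_\Delta=D$, and full opacity says that moreover $S_\Delta=D$. As
$\Delta$ grows, $N_\Delta$ shrinks and $S_\Delta$ grows. The first condition is thus
downward closed and the second is upward closed, so $\Good(\TA)$ is a possibly empty
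interval. By Corollary~\ref{cor:grid}(a), its finite endpoints are integers.

Let $\pi\ge1$ be a period of $(Y_j,Z_j)_{j\ge K}$. By~\eqref{eq:criterion},
\[
\Delta\in\Good(\TA)\iff\Delta+\pi\in\Good(\TA)\qquad\text{for all real }\Delta\ge K .
\]
If the interval $\Good(\TA)$ meets $[K,\infty)$, it therefore contains all sufficiently
large reals. Subtracting multiples of $\pi$ shows that it then contains all of
$[K,\infty)$. Together with Corollary~\ref{cor:grid}(a), this shows that $\Good(\TA)$ is
determined by testing
\[
\Delta\in\{0,\tfrac12,1,\tfrac32,\dots,K\}\cup\{\infty\}.
\]
Test these values in order, trying all indices in~\eqref{eq:criterion}, and remember the
first and the last opaque one. All counters have $O(n)$ bits, so exponential space
suffices.
\end{proof}

\begin{corollary}\label{cor:emptiness}
The weak and the full emptiness problems are decidable for TAs.
\end{corollary}

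\section{Expiring execution-time opacity in PTAs}\label{sec:PTA}

For a PTA $\PTA$, the emptiness and computation problems concern the set of pairs
$(v,\Delta)$ such that $v(\PTA)$ is $\Delta$-opaque. We reduce from parametric
reachability, in the following form.

\begin{fact}[{\cite[Theorem~1]{BBLS15}}]\label{fact:reach}
Consider PTAs with three clocks and one parameter $p$, whose comparisons have the form
$x\bowtie c$ with $c\in\N\cup\{p\}$. It is undecidable whether a given location is
reachable, in dense time, for some value of $p$ in $\N$.
\end{fact}

\subsection{The subclass of L/U-PTAs}

\begin{definition}[L/U-PTA~\cite{HRSV02}]
Read each equality as two inequalities. A PTA is an \emph{L/U-PTA} if its parameters can be
divided into two kinds as follows. An \emph{upper-bound} parameter has non-negative
coefficients in all upper bounds on clocks, and non-positive coefficients in all lower
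bounds. For a \emph{lower-bound} parameter, the signs are reversed.
\end{definition}

\begin{theorem}\label{thm:LU}
The weak and the full emptiness problems are undecidable for L/U-PTAs with three clocks and
three parameters. This remains true if valuations are restricted to integers.
\end{theorem}

\begin{proof}
Take an instance of Fact~\ref{fact:reach}, and let $x,y$ be two of its clocks. We first
force $p$ to be an integer, by a standard device. Add a new initial location
$\ell_{\mathit{in}}$, with a self-loop that has guard $x=1$ and resets $x$. Join it to the
old initial location by an edge that has guard $x=0\wedge y=p$ and resets all clocks. This
edge can be taken iff $p\in\N$. Call the result $\B$, and its target location
$\ell_{\mathit{out}}$.

Build $\PTA$ from $\B$ as follows. Replace $p$ by $p^u$ in all upper bounds, and by $p^l$
in all lower bounds. Add a parameter $q$, four new locations $\ell_0$ (initial), $\ell_w$,
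$\lpriv$ (private) and $\ell_f$ (final) with trivial invariants, and six edges:
\[
\begin{array}{l|l|l}
\text{edge}&\text{guard}&\text{reset}\\\hline
\ell_0\to\ell_{\mathit{in}}&x=0&\\
\ell_{\mathit{out}}\to\ell_w&\text{true}&x\\
\ell_w\to\ell_f&x>0&\\\hline
\ell_0\to\lpriv&x<p^u-p^l&x\\
\ell_0\to\lpriv&x>q&x\\
\lpriv\to\ell_f&x=0&
\end{array}
\]
This is an L/U-PTA, with upper-bound parameter $p^u$ and lower-bound parameters $p^l,q$.

Fix a valuation $v$. Let $a$ be the infimum of the times at which $\ell_w$ can be entered,
with $a=\infty$ if there is none. It does not depend on $v(q)$. Runs through $\lpriv$ end
at the instant of their entry, and the other runs wait an arbitrary positive time in
$\ell_w$. Hence, for every $\Delta$,
\[
S_\Delta=[\,0,\,v(p^u)-v(p^l)\,)\ \cup\ (v(q),\infty),\qquad N_\Delta=(a,\infty).
\]

Suppose that $v(\PTA)$ is weakly $\Delta$-opaque. As $S_\Delta\ne\emptyset$, we have
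$a<\infty$, so $\ell_{\mathit{out}}$ is reachable. As $0\notin N_\Delta$, we have
$v(p^u)\le v(p^l)$. Each modified constraint of $\B$ thus implies the original one with
$p=v(p^l)$. So $\B$ reaches $\ell_{\mathit{out}}$ for this value of $p$, which must be an
integer, and the instance is positive.

Conversely, suppose that $\B$ reaches $\ell_{\mathit{out}}$ for $p=m\in\N$. Put
$v(p^l)=v(p^u)=m$, so that $a<\infty$. With $v(q)=0$, all constants are integers, and
Lemma~\ref{lem:retime} shows that every retiming preserves $N_\infty=(a,\infty)$. Every
retiming therefore fixes $a$, which forces $a\in\N$. Now choose $v(q)=a$ instead. This is
an integer valuation, and it gives $S_\Delta=N_\Delta$ for every $\Delta$.

Since full opacity implies weak opacity, the reduction is correct for both notions, over
rational and over integer valuations.
\end{proof}

\subsection{The full class of PTAs}

\begin{theorem}\label{thm:PTA}
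The weak and the full emptiness problems are undecidable for PTAs with three clocks and two
parameters, over rational and over integer valuations.
\end{theorem}

\begin{proof}
Identify $p^l$ with $p^u$ in the preceding construction. The opaque valuation built there
gives them the same value, so both directions of the proof still hold.
\end{proof}

Both theorems extend to more clocks or parameters by adding unused ones. They also rule out
solving the computation problems, in the following sense.

\begin{corollary}\label{cor:synthesis}
For the classes of Theorems~\ref{thm:LU} and~\ref{thm:PTA}, no algorithm computes the set
of weakly (resp.\ fully) opaque pairs $(v,\Delta)$ in a representation whose emptiness is
decidable.
\end{corollary}

\section{Conclusion and perspectives}\label{sec:conclusion}

\paragraph{Conclusion}
An expiration date is measured from the end of a run. When all other times are measured in
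the same way, a single invariance property reduces real durations and expiration dates to a
grid. On this grid, opacity depends on two eventually periodic sequences of sets of
regions.

\paragraph{Summary}
Table~\ref{tab:summary} lists the results. The decision problem for a PTA with a given
valuation is the one for TAs, after rescaling the constants and $\Delta$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
&Decision&Emptiness&Computation\\\hline
TA&coNEXPTIME (Thm.~\ref{thm:decision})&decidable (Cor.~\ref{cor:emptiness})
&solvable (Thm.~\ref{thm:computation})\\
L/U-PTA&decidable&undecidable (Thm.~\ref{thm:LU})&unsolvable (Cor.~\ref{cor:synthesis})\\
PTA&decidable&undecidable (Thm.~\ref{thm:PTA})&unsolvable (Cor.~\ref{cor:synthesis})
\end{tabular}
\caption{Results, each for both weak and full opacity.}\label{tab:summary}
\end{table}

\paragraph{Perspectives}
We have not determined the exact complexity of the full emptiness problem for TAs, for which
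Theorem~\ref{thm:computation} gives exponential space. Nor do we claim that the numbers of
clocks and parameters in Section~\ref{sec:PTA} are minimal.

\end{document}
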